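\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\Ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\Corr}{Corr}

\begin{document}

\title{Minimax Bounds for Estimating Photon Correlations Inside the Dead Time, with Application to a Single Gated Detector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A detector never registers two photons within its dead time, so correlations of order $m$ at short lags are normally measured with $m$ detectors. We study how accurately they can be measured with any number $r$ of detectors, optimizing over all estimators and all causal rules for gating, attenuating and routing the light, without optical delay lines. The photon stream is a stationary mixing point process whose correlation functions grow at most geometrically with their order and whose $m$th correlation function is $\beta$-H\"older. For observation time $T$ and $r\ne2m$, we prove that the minimax integrated squared error has exact order $(V_T/T)^{2\beta/(2\beta+\delta)}$, where $\delta=m-1+(m-r)_+$ and $V_T$ is an explicit power of $\log T/\log\log T$. For $r=2m$ our bounds differ by at most a factor $\log\log T$. Within this class, therefore, one detector can measure correlations of every order inside its own dead time, each detector short of $m$ costs as much as one more lag variable, and $2m+1$ detectors are necessary and sufficient to match the rate of a detector without dead time. With fewer than $m$ detectors, the optimal rate is attained by correlating the detections with a fast, sparse, random gate. For pair correlations and one detector, we also prove that free-running acquisition does not identify the correlation function, and that gates of bounded variation per dead time are polynomially suboptimal.
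\end{abstract}

\section{Introduction}

We establish the statistical limits of measuring the fluctuations of a photon stream with detectors that have dead time. Our starting point is the theory of dead-time event detection (DED) of Jorgensen and Johnson~\cite{JJ1}. They treat a deterministic periodic rate with finitely many parameters, allow any causal gating rule, and derive sharp asymptotic bounds. They also observe that the record of when the detector was active can be informative, and they list stochastic rates and multiple detectors among the extensions left open. In their setting, gating affects only constants: its gain in asymptotic variance over free-running acquisition is at most the exponential of the largest mean photon count in a dead-time window~\cite[Theorem~4.1]{JJ2}.

When the stream has correlations of its own, gating decides whether they can be measured at all. Consider two short time bins separated by less than the dead time, with the gate closed elsewhere. One detector cannot fire in both. Nevertheless, if the second bin is open, then
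\begin{equation}
\label{eq:basic}
P(\text{detection in bin 2}\mid\text{bin 1 closed})-P(\text{detection in bin 2}\mid\text{bin 1 open})
=P(\text{photons in both bins}).
\end{equation}
A coincidence rate that is absent from the detection times is thus present in the correlation between the detections and the gate. We determine how much can be learned in this way, and how it compares with adding detectors.

Section~\ref{sec:model} defines the model, in which $r$ gated detectors observe a stationary point process subject to the growth, mixing and smoothness conditions of Assumption~\ref{ass:class}. Section~\ref{sec:bounds} states the main result. It gives the minimax rate for the correlation function of order $m$, including its logarithmic factor, for all $m$ and all $r\ne2m$. At $r=2m$ an iterated-logarithmic gap remains. The lower bound covers every causal gating rule. Section~\ref{sec:estimators} constructs gating schemes and linear estimators that attain the upper bound. Section~\ref{sec:single} specializes to pair correlations and one detector. There we show that free-running and slowly varying gates cannot reach the optimal rate, and that for smoothness $\beta\ge2$ the polynomial cost of the missing detector persists for classical light. All proofs are in the appendices.

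\subsection{Examples of correlation measurement with dead time}

\paragraph{Quantum optics and spectroscopy}
The pair correlation of photon arrivals reveals bunching~\cite{HBT} and antibunching~\cite{Kimble}, and is the measured quantity in fluorescence correlation spectroscopy~\cite{Schwille}. The correlation time of a single emitter is often a few nanoseconds, well below the dead time of a common avalanche photodiode~\cite{Steudle}. Correlations of higher order give a finer description of the source~\cite{Avenhaus,Clark}.

\paragraph{X-ray timing}
The emission of an accreting compact object is modeled as a Poisson process with a random rate, that is, a Cox process. Its pair correlation determines the power spectrum of the rate, which dead time distorts for bright sources~\cite{Bachetti,Huppenkothen}.

\paragraph{Flux measurement}
The case $m=1$ is the mean flux. Even here the dead-time loss depends on the unknown fluctuations of the source~\cite{Vannucci,Clark}.

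\subsection{Existing approaches and their limitations}

The standard remedy, due to Hanbury Brown and Twiss~\cite{HBT}, divides the light among several detectors and counts coincidences. The cospectrum of two X-ray detectors serves the same purpose~\cite{Bachetti}. Each detector still has dead time, so the measured correlations remain distorted~\cite{Clark}. Simulation-based inference can account for the distortion once a parametric source model is fixed~\cite{Huppenkothen}.

Single-detector experiments have used a dead time shorter than the lags of interest~\cite{Dixon,Steudle}. Optical delays, which move photons out of one another's dead time, are another way to reduce the number of detectors~\cite{Liu,Avenhaus}. Two further ideas are closer to ours. Mogilevtsev~\cite{Mogilevtsev} and Rossi, Olivares and Paris~\cite{Rossi} recover the photon-number distribution of one mode from no-click probabilities at several efficiencies. Ann et al.~\cite{Ann} infer a three-photon correlation from the dead-time distortion of a two-detector measurement. These works show that missed photons are informative. They do not give minimax rates or bounds that hold for all gating rules, and we know of no earlier result of that kind for correlation functions.

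\subsection{Related work}

The bounds of~\cite{JJ1} and the optimal gating theory of~\cite{JJ2} assume independent arrivals in different bins, so they do not apply here. That void probabilities determine the law of a simple point process is the classical theorem of R\'enyi and M\"onch~\cite[Section~9.2]{DVJ}. It suggests that a gated detector can identify correlations, as in~\eqref{eq:basic}, but it gives no rate.

Several of our tools are borrowed. Correlating an output with a random input is the Lee--Schetzen method of system identification~\cite{LeeSchetzen}. Polynomial approximation has been used for both upper and lower bounds in functional estimation~\cite{LNS,WuYang}. Our lower bound follows Assouad's method~\cite{Tsybakov}, and handles adaptivity by summing divergences over all alternatives, as in~\cite{ACD}. The main new ingredient is a family of perturbations of the Poisson process whose likelihood is explicit under every gating rule.

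\subsection*{Notation}
We write $x_+=\max(x,0)$, $x\wedge y=\min(x,y)$ and $[m]=\{1,\dots,m\}$, and set
\[
\ell_T=\log T/\log\log T .
\]
The letter $C$ denotes a constant that may change between occurrences. It may depend on the fixed parameters $m,r,D,L,\beta,M,A,R$ introduced below, but not on $T$, the stream or the gating rule. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote inequalities up to such constants for all large $T$.

\section{Model formulation}
\label{sec:model}

\subsection{Observation model}

Photons arrive at the points of a stationary simple point process $\Xi$ on $\R$. They are observed during $[0,T]$ by $r\ge1$ detectors, each with dead time $D>0$. The following definition is a continuous-time, multi-detector version of the causal gating in~\cite{JJ1}.

\begin{definition}
\label{def:rule}
A \emph{gating rule} consists of transmissions $G_1(t),\dots,G_r(t)\ge0$ with $\sum_aG_a(t)\le1$ that satisfy two conditions.
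\begin{enumerate}
\item \emph{Causality.} Each $G_a(t)$ is a measurable function of $t$, of the detections strictly before $t$, and of a random seed independent of $\Xi$.
\item \emph{Dead time.} If detector $a$ fires at time $t$, then $G_a=0$ on $(t,t+D]$.
\end{enumerate}
A photon arriving at time $t$ is registered by detector $a$ with probability $G_a(t)$ and is lost with probability $1-\sum_aG_a(t)$, using fresh independent randomness. The data are the seed and the times and detector labels of the detections.
\end{definition}

The definition includes beam splitters, attenuators, optical switches and feedback between detectors. Free-running acquisition with one detector is the rule $G_1(t)=1$ whenever the dead time permits.

\subsection{Correlation functions and risk}

The correlation functions $\rho_j$ of $\Xi$ are defined by
\[
\E\sum_{t_1,\dots,t_j\in\Xi\ \text{distinct}}f(t_1,\dots,t_j)=\int_{\R^j}f\rho_j
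\qquad\text{for all measurable }f\ge0 .
\]
Fix an order $m\ge1$ and a lag range $L>0$. We wish to estimate
\[
c(\tau)=\rho_m(0,\ \tau_1,\ \tau_1+\tau_2,\ \dots,\ \tau_1+\dots+\tau_{m-1}),\qquad \tau\in[0,L]^{m-1}.
\]
In optics $c/\rho_1^m$ is written $g^{(m)}$. For $m=1$, $c$ is the mean flux and the norm $\|\cdot\|_2$ of $L^2([0,L]^{m-1})$ is the absolute value. No relation between $L$ and $D$ is assumed, so all $m$ photons may lie within one dead time.

\begin{assumption}
\label{ass:class}
Fix $\beta,M,A,R>0$ and let $b=\lceil\beta\rceil$. The class $\cP$ consists of the stationary simple point processes with the following properties.
\begin{enumerate}
\item All correlation functions exist, and $\rho_j\le M^j$ for every $j\ge1$.
\item $\int_0^\infty\Corr(t)\,dt\le A$, where $\Corr(t)$ is the maximal correlation between square-integrable functions of $\Xi\cap(-\infty,0]$ and of $\Xi\cap[t,\infty)$.
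\item If $m\ge2$, the partial derivatives of $c$ of order $b-1$ exist on $[0,L]^{m-1}$ and are H\"older continuous with exponent $\beta-b+1$ and constant $R$.
\end{enumerate}
\end{assumption}

The quantity of interest is the minimax risk
\begin{equation}
\label{eq:risk}
\cR_T(m,r)=\inf_{\text{gating rules}}\ \inf_{\hat c}\ \sup_{\Xi\in\cP}\ \E\|\hat c-c\|_2^2 .
\end{equation}
We write $\cR_T^{\rm ideal}(m)$ for the minimax risk when all of $\Xi\cap[0,T]$ is observed.

\subsection{Remarks on the modeling assumptions}

Condition (1) holds whenever the conditional intensity of $\Xi$ is at most $M$. It allows Cox processes with bounded rate as well as antibunched streams, and it does not require $MD$ to be small. Thermal light satisfies only $\rho_j\le j!M^j$; Proposition~\ref{prop:upper} gives an upper bound for that case too. Smoothness is imposed on $c$ alone, and only for ordered arrival times, so a cusp at zero lag is allowed.

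The gate may switch arbitrarily fast. Our schemes switch it at the time resolution of the estimate, and Theorem~\ref{thm:slow} shows what slower gates lose. Timing jitter is not modeled. Finally, a photon is either detected on arrival or lost. This excludes delay lines and interferometers.

\section{Minimax estimation bounds}
\label{sec:bounds}

\subsection{The minimax rate}

Define the effective dimension $\delta$ and the logarithmic factor $V_T$ by
\begin{equation}
\label{eq:deltaV}
\delta=m-1+(m-r)_+,\qquad
V_T=\begin{cases}
\ell_T^{2m},& r\le m,\\
\ell_T^{2(2m-r)},& m<r<2m,\\
\log\log T,& r=2m,\\
1,& r>2m.
\end{cases}
\end{equation}

\begin{theorem}
\label{thm:main}
Let $m,r\ge1$ and $D,L>0$, and let $\cP$ be as in Assumption~\ref{ass:class}. If $r\ne2m$, then
\[
\cR_T(m,r)\asymp\left(\frac{V_T}{T}\right)^{2\beta/(2\beta+\delta)}.
\]
If $r=2m$, the lower bound holds as stated and the upper bound holds with $V_T^2$ in place of $V_T$.
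\end{theorem}

The gap at $r=2m$ does not affect the comparison with an ideal detector.

\begin{corollary}
\label{cor:ideal}
Over the same class, $\cR_T^{\rm ideal}(m)\asymp T^{-2\beta/(2\beta+m-1)}$. Consequently, the ratio $\cR_T(m,r)/\cR_T^{\rm ideal}(m)$
\begin{enumerate}
\item grows polynomially in $T$ if $r<m$,
\item tends to infinity, at most polylogarithmically, if $m\le r\le2m$, and
\item is bounded if $r\ge2m+1$.
\end{enumerate}
\end{corollary}

For example, the mean flux of a stream in $\cP$ can be estimated with worst-case squared error $O(1/T)$ using three detectors, but not using two. With one detector the best order is $\ell_T^2/T$.

\subsection{Origin of the rate}

We give an informal explanation of the two quantities in~\eqref{eq:deltaV}.

\paragraph{The effective dimension}
At time resolution $h$, a coincidence in $m$ prescribed bins has probability of order $h^m$. With $r<m$ detectors it must be read from a difference, as in~\eqref{eq:basic}, between events of probability of order $h^r$. The variance grows by $h^{-(m-r)}$, exactly as if $c$ had $m-r$ more arguments. Testing one set of bins per dead time would be far more costly. A random gate tests all sets at once.

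\paragraph{The logarithmic factor}
Photons outside the $m$ bins can also disable the detectors. The resulting bias involves correlations of all higher orders, which are unknown. It vanishes as the exposure $\eta$ of the detectors tends to zero, and so does the signal. For a fixed photon configuration, however, the bias is a polynomial in $\eta$ whose degree is at most the number of photons in the measurement window. Over time $T$ this number is $O(\ell_T)$ in every window with high probability. The factor $V_T$ is the price of extrapolating a polynomial of that degree to $\eta=0$. Each detector beyond the $m$th measures one more derivative of the polynomial and lowers the price.

\section{Gating schemes and estimators}
\label{sec:estimators}

Let $K$ be a multiple of $b+1$ and put $h=L/K$. We place order $T$ windows of length $mL$ in $[0,T]$, separated by pauses of length $D+1$ during which all gates are closed. Each detector fires at most once per window, so the dead-time condition holds. A window is divided into $mK$ bins of width $h$, and $N_i$ denotes the unobserved number of photons in bin $i$.

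For $j\in[K-1]^{m-1}$, let $\cT_j$ be the set of the $K$ tuples $\bi=(i_1,\dots,i_m)$ with $i_1\in[K]$ and $i_{l+1}-i_l=j_l$. For each such tuple,
\begin{equation}
\label{eq:cbar}
\bar c_j:=h^{-m}\,\E\prod_{l=1}^mN_{i_l}=\E\,c\bigl(h(j+\zeta)\bigr),
\end{equation}
where $\zeta_l=U_{l+1}-U_l$ and $U_1,\dots,U_m$ are independent and uniform on $[0,1]$. From each window we compute a statistic $Z_j$ that is nearly unbiased for $\bar c_j$.

\subsection{Extrapolation to zero exposure}

Put $s=(r-m)_+$ and $\eta_0=1/(2r)$. For an integer $k\ge\max(2,s)$ define
\begin{equation}
\label{eq:Bk}
B_k=\begin{cases}k^{m-s},&r<2m,\\ \log k,&r=2m,\\ 1,&r>2m.\end{cases}
\end{equation}

\begin{lemma}
\label{lem:extrap}
There is a signed measure $w$ on $\{0,\dots,s\}\times(0,\eta_0]$, with total variation $\|w\|\le CB_k$, such that
\[
H(N):=\int\binom Ne\eta^{(m+e)/2}(1-\eta)^{N-e}\,w(de,d\eta)
\]
equals $1$ for $N=0,\dots,k$. Moreover, for every integer $N\ge0$,
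\begin{equation}
\label{eq:Hbound}
|H(N)-1|\le CB_kk^s\binom N{k+1}.
\end{equation}
\end{lemma}

The measure $w$ does not depend on the stream. It can be computed in advance by minimizing $\|w\|$ under $k+1$ linear constraints. Independently for each window we draw $(e,\eta)$ from $|w|/\|w\|$, and we let $W$ be $\|w\|$ times the sign of $w$ at the drawn point.

\subsection{Random masks for $r<m$}

Here $e=0$. Fix the transmission levels $u_v=v/(rb)$ for $v\in[b]$, and choose $\alpha_1,\dots,\alpha_b$ such that
\begin{equation}
\label{eq:f}
f(n):=\sum_{v=1}^b\alpha_v\bigl(1-(1-u_v)^n\bigr)\quad\text{satisfies}\quad f(n)=n\ \text{ for } n=0,\dots,b.
\end{equation}
Such weights are obtained by differentiating at $0$ the Lagrange interpolation formula with nodes $0,u_1,\dots,u_b$.

Give each bin an independent label. The label is ``closed'' with probability $1-\eta$, and is each pair $(a,v)\in[r]\times[b]$ with probability $\eta/(rb)$. In a bin labeled $(a,v)$, set $G_a=u_v$ as long as detector $a$ has not fired in the current window. All other transmissions are zero. Define
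\[
X_i=\begin{cases}
\sum_v\alpha_v/(1-\eta),&\text{bin $i$ is closed},\\
-rb\,\alpha_v/\eta,&\text{bin $i$ has label }(1,v),\\
0,&\text{otherwise},
\end{cases}
\]
and let $Y_{i,a}=rb\,\alpha_v/\eta$ if bin $i$ has label $(a,v)$ and detector $a$ fires in it, with $Y_{i,a}=0$ otherwise. The statistic is
\begin{equation}
\label{eq:Zmask}
Z_j=\frac{W\eta^{m/2}}{Kh^m}\sum_{\bi\in\cT_j}S_\bi,\qquad
S_\bi=\prod_{l=1}^{m-r}X_{i_l}\prod_{a=1}^rY_{i_{m-r+a},\,a}.
\end{equation}
The last $r$ photons of a tuple are detected. The first $m-r$ are inferred from the mask, since $X_i$ depends on the label alone. For $m=2$, $r=1$ and $\beta\le1$, the gate is binary and $Z_j$ is a weighted cross-correlation between the mask and the detections.

\subsection{Relay acquisition for $r\ge m$}

Throughout the window, give transmission $\eta$ to the lowest-numbered detector that has not yet fired, and zero to the others. The detections are then the first $r$ points of an independent thinning of $\Xi$ with retention probability $\eta$. Let $S_\bi$ count the $m$-tuples of detections that have one member in each of the bins $i_1,\dots,i_m$ and whose last member is the $(m+e)$th detection in the window. The statistic is
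\begin{equation}
\label{eq:Zrelay}
Z_j=\frac{W\eta^{-(m+e)/2}}{Kh^m}\sum_{\bi\in\cT_j}S_\bi .
\end{equation}
In both schemes $G_a\le1/r$, so a passive beam splitter with one modulator per detector suffices.

\subsection{Reconstruction and risk}

\begin{lemma}
\label{lem:moments}
For either scheme, every $\Xi\in\cP$ and every $j$,
\[
|\E Z_j-\bar c_j|\le Ch^b+CB_kk^s\frac{(mLM)^{k+1}}{(k+1)!},
\qquad
\E Z_j^2\le CB_k^2h^{-\delta}.
\]
\end{lemma}

Let $\bar Z_j$ be the average of $Z_j$ over the windows. If $m=1$, there is only one index $j$, and we put $\hat c=\bar Z_j$. Otherwise, partition $[0,L]^{m-1}$ into cubes of side $(b+1)h$. On the cube with lower corner $hj^0$, let $\hat c$ be the polynomial of degree at most $b-1$ in each variable that satisfies
\begin{equation}
\label{eq:reconstruct}
\E_\zeta\,\hat c\bigl(h(j+\zeta)\bigr)=\bar Z_j\qquad\text{for all } j\in j^0+[b]^{m-1}.
\end{equation}

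\begin{proposition}
\label{prop:upper}
The system~\eqref{eq:reconstruct} has a unique solution. With $k=\lceil2\ell_T\rceil$ and $h\asymp(B_k^2/T)^{1/(2\beta+\delta)}$,
\[
\sup_{\Xi\in\cP}\ \sup_\tau\ \E\bigl(\hat c(\tau)-c(\tau)\bigr)^2\lesssim(B_k^2/T)^{2\beta/(2\beta+\delta)}.
\]
If condition (1) of Assumption~\ref{ass:class} is weakened to $\rho_j\le j!M^j$, the same bound holds for a suitable $k\asymp\log T$.
\end{proposition}

The first statement gives the upper bounds in Theorem~\ref{thm:main}.

\section{Application to pair correlation with a single detector}
\label{sec:single}

We now take $m=2$. By Theorem~\ref{thm:main}, one detector attains the risk $(\ell_T^4/T)^{2\beta/(2\beta+2)}$, while the best use of two detectors gives $(\ell_T^4/T)^{2\beta/(2\beta+1)}$. We ask whether simpler gates would do as well as the random mask, and whether the difference between one and two detectors is caused by nonclassical streams.

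\subsection{Conventional gates}

\begin{theorem}
\label{thm:slow}
Let $m=2$ and $r=1$.
\begin{enumerate}
\item Fix $\eta\in(0,1]$ and $\Delta>0$. Consider the rules that alternate between intervals of transmission $\eta$ and closed intervals, with successive open intervals at least $\Delta$ apart. There are two Cox processes in $\cP$, with equal mean flux and different functions $c$, whose data have the same law under every such rule and for every $T$.
\item Fix $K_0<\infty$. If the infimum in~\eqref{eq:risk} is restricted to rules whose transmission has total variation at most $K_0$ on every interval of length $D$, then the minimax risk is $\gtrsim T^{-2\beta/(2\beta+3)}$, with a constant depending also on $K_0$.
\end{enumerate}
\end{theorem}

With $\Delta=D$, part (1) covers the free-running and synchronous schemes considered in~\cite{JJ1}, at any fixed attenuation. No correction applied to such data can be consistent throughout $\cP$. Part (2) covers adaptive choices of attenuation and of gate position, provided that the number of changes per dead time stays bounded.

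\subsection{Classical light}

\begin{theorem}
\label{thm:cox}
Let $m=2$, $r=1$ and $\beta\ge2$. Restrict the supremum in~\eqref{eq:risk} to the Cox processes in $\cP$ whose random rate takes values in $[M/4,M]$. The resulting minimax risk $\cR_T^{\rm Cox}$ satisfies
\[
T^{-2\beta/(2\beta+2)}\lesssim\cR_T^{\rm Cox}\lesssim(\ell_T^4/T)^{2\beta/(2\beta+2)}.
\]
\end{theorem}

Thus the polynomial exponent is unchanged for the stochastic-rate model of X-ray timing when $\beta\ge2$. We do not know whether a logarithmic factor is necessary for this subclass. Table~\ref{tab:pair} collects the results over the full class $\cP$.

\begin{table}[t]
\centering
\caption{Minimax integrated squared error for the pair correlation over $\cP$}
\label{tab:pair}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ll}
\hline
Apparatus & Risk\\
\hline
One detector, free-running or synchronous & bounded away from $0$\\
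One detector, bounded gate variation per dead time & $\gtrsim T^{-2\beta/(2\beta+3)}$\\
One detector, best gating & $\asymp(\ell_T^4/T)^{2\beta/(2\beta+2)}$\\
Two detectors, best gating & $\asymp(\ell_T^4/T)^{2\beta/(2\beta+1)}$\\
Three detectors, best gating & $\asymp(\ell_T^2/T)^{2\beta/(2\beta+1)}$\\
Four detectors, best gating & $(V/T)^{2\beta/(2\beta+1)}$ with $\log\log T\lesssim V\lesssim(\log\log T)^2$\\
Five or more detectors with best gating, or no dead time & $\asymp T^{-2\beta/(2\beta+1)}$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

For streams satisfying Assumption~\ref{ass:class}, dead time does not hide correlations at short lags from a gated detector. It changes the rate at which they can be learned, and Theorem~\ref{thm:main} describes that change for every order and every number of detectors. The observation of~\cite{JJ1} that the activation record is informative takes a strong form here: for the pair correlation and one detector, a random gate together with its record turns an unidentifiable function into one that can be estimated at a polynomial rate.

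Several questions remain. We have not closed the gap between $\log\log T$ and $(\log\log T)^2$ at $r=2m$. Our constants are not optimized and we report no experiments, so performance at practical acquisition times is untested. The sharp rates for Cox processes at orders $m\ge3$, and for apparatus with delay lines or timing jitter, are also open.

\appendices

\section{Proofs of the upper bounds}

We use the classical polynomial inequalities of Bernstein and Markov~\cite{BE}. If $P$ has degree at most $n$ and $|P|\le1$ on $[-1,1]$, then $|P'(y)|\le\min\{n^2,n(1-y^2)^{-1/2}\}$ on $(-1,1)$, and $|P(z)|\le(|z|+\sqrt{1+|z|^2})^n$ for complex $z$.

\begin{proof}[Proof of Lemma~\ref{lem:extrap}]
Write $\|\cdot\|_\infty$ for the supremum norm on $[-1,1]$. If $P$ has degree less than $n$, then
\begin{equation}
\label{eq:schur}
\|P\|_\infty\le2n\,\|yP(y)\|_\infty .
\end{equation}
For $|y|\ge1/2$ this is immediate. For $|y|\le1/2$ it follows from the mean value theorem and Bernstein's inequality applied to $yP(y)$.

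Let $p$ have degree at most $k$, and define
\[
(\mathcal Ap)(e,\eta)=(-1)^e\eta^{(m+e)/2}p^{(e)}(\eta)/e!\qquad\text{on }\{0,\dots,s\}\times[0,\eta_0].
\]
Suppose that $\sup|\mathcal Ap|\le1$. Applying~\eqref{eq:schur} $m+s$ times, starting from $P(y)=p^{(s)}(\eta_0y^2)$, gives
\[
|p^{(s)}(\eta)|\le C\min\{k^{m+s},\eta^{-(m+s)/2}\}\qquad\text{on }[0,\eta_0].
\]
If $s=0$, this shows $|p(0)|\le CB_k$. If $s\ge1$, Taylor's formula at $\eta_0$ gives
\[
|p(0)|\le C+C\int_0^{\eta_0}\eta^{s-1}\min\{k^{m+s},\eta^{-(m+s)/2}\}\,d\eta .
\]
Splitting the integral at $k^{-2}$ bounds the right side by $Ck^{m-s}$, $C\log k$ or $C$ according as $s<m$, $s=m$ or $s>m$. Again $|p(0)|\le CB_k$.

The map $\mathcal A$ is injective, so $\mathcal Ap\mapsto p(0)$ is a linear functional of norm at most $CB_k$. By the Hahn--Banach and Riesz theorems, there is a signed measure with $\|w\|\le CB_k$ and $p(0)=\int\mathcal Ap\,dw$ for all such $p$. Mass at $\eta=0$ can be removed because $\mathcal Ap$ vanishes there. Taking $p(\eta)=(1-\eta)^N$ gives $H(N)=1$ for $N\le k$.

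For $N>k$ we have $|H(N)|\le\|w\|N^s$, and $\binom N{k+1}\ge(N/(k+1))^{k+1}\ge(N/(k+1))^s$. This proves~\eqref{eq:Hbound}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
\emph{Random masks: mean.} Condition on $\Xi$ and $\eta$. In a bin labeled $(a,v)$, retain each photon independently with probability $u_v$, whether or not detector $a$ has already fired. Call the bin \emph{hit} if some photon is retained. The pairs (label, hit) are independent across bins, and detector $a$ fires in the first hit bin assigned to it.

Fix $\bi\in\cT_j$ and write $n_a=i_{m-r+a}$. Then $S_\bi$ is a product of independent factors, one per bin, with the following expectations.
\begin{itemize}
\item Bin $n_a$ must be hit and assigned to detector $a$. It contributes $\sum_v\alpha_v(1-(1-u_v)^{N_{n_a}})=f(N_{n_a})$.
\item Bin $i_l$ with $l\le m-r$ precedes $n_1$. It must be closed, or assigned to detector $1$ and not hit. It contributes $\sum_v\alpha_v-\sum_v\alpha_v(1-u_v)^{N_{i_l}}=f(N_{i_l})$.
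\item Any other bin $i$ must not be a hit bin assigned to a detector $a$ with $n_a>i$. It contributes $1-\eta\theta_i$, where
\[
\theta_i=\frac{\#\{a:n_a>i\}}{rb}\sum_v\bigl(1-(1-u_v)^{N_i}\bigr)\in[0,\Ind{N_i\ge1}].
\]
\end{itemize}
Let $N'$ be a sum of conditionally independent Bernoulli variables with means $\theta_i$. Then $\prod_i(1-\eta\theta_i)=\E[(1-\eta)^{N'}\mid\Xi,\eta]$. Also $N'\le N_{\rm out}$, the number of photons in the window outside the bins of $\bi$. Averaging over $\eta$ gives
\[
\E[W\eta^{m/2}S_\bi\mid\Xi]=\E[H(N')\mid\Xi]\ \prod_{l=1}^mf(N_{i_l}).
\]
The function $f$ is bounded and $f(0)=0$, so $|f(n)|\le Cn$. By~\eqref{eq:Hbound} and the bound on $\rho_{m+k+1}$, replacing $H(N')$ by $1$ changes the expectation by at most
\begin{equation}
\label{eq:tail}
CB_kk^s\,\E\Bigl[\binom{N_{\rm out}}{k+1}\prod_lN_{i_l}\Bigr]\le CB_kk^s(Mh)^m\frac{(mLM)^{k+1}}{(k+1)!}.
\end{equation}
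By~\eqref{eq:f},
\[
\Bigl|\prod_lf(N_{i_l})-\prod_lN_{i_l}\Bigr|\le C\Bigl(\prod_lN_{i_l}\Bigr)\sum_l\Ind{N_{i_l}>b}.
\]
Since $N\Ind{N>b}\le N(N-1)\cdots(N-b)$, the right side has expectation at most $Ch^{m+b}$. Dividing by $h^m$ and using~\eqref{eq:cbar} proves the bound on the mean.

\emph{Random masks: second moment.} The bin in which detector $1$ fires determines the only $\bi\in\cT_j$ for which $S_\bi$ can be nonzero. Hence $(\sum_\bi S_\bi)^2=\sum_\bi S_\bi^2$. We have $\E[X_i^2\mid\eta]\le C/\eta$. Also, $Y_{i,a}^2$ is at most $C\eta^{-2}N_i$ times the indicator that bin $i$ is assigned to $a$. Independence of the labels gives
\[
\E[S_\bi^2\mid\Xi,\eta]\le C\eta^{-m}\prod_{a=1}^rN_{n_a}.
\]
Since $\E\prod_aN_{n_a}\le(Mh)^r$ and $K=L/h$, we obtain $\E Z_j^2\le CB_k^2K^{-1}h^{r-2m}\le CB_k^2h^{-\delta}$.

\emph{Relay acquisition.} Fix an $m$-tuple of photons with one member in each bin of $\bi$. Let $N'$ be the number of other photons in the window that precede its last member. The tuple is counted in $S_\bi$ exactly when its $m$ members and $e$ of these $N'$ photons survive the thinning. There are enough detectors for this, because $m+e\le r$. Therefore
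\begin{equation}
\label{eq:relaymean}
\E[S_\bi\mid\Xi,e,\eta]=\sum_{\text{tuples}}\binom{N'}e\eta^{m+e}(1-\eta)^{N'-e},
\end{equation}
and so $\E[W\eta^{-(m+e)/2}S_\bi\mid\Xi]=\sum_{\text{tuples}}H(N')$. The number of tuples is $\prod_lN_{i_l}$. The sum $\sum_{\text{tuples}}\binom{N'}{k+1}$ counts choices of $m+k+1$ distinct photons, so its expectation is at most $(Mh)^m(mLM)^{k+1}/(k+1)!$. The bound on the mean now follows from~\eqref{eq:Hbound}.

In the same way,~\eqref{eq:relaymean} gives $\E[S_\bi\mid e,\eta]\le C\eta^{m+e}h^m$. Since $\sum_\bi S_\bi\le\binom rm$, we have $(\sum_\bi S_\bi)^2\le C\sum_\bi S_\bi$. Thus $\E Z_j^2\le CB_k^2/(Kh^m)\le CB_k^2h^{-\delta}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Given $\Xi$, the statistics from different windows are independent, and each conditional mean depends only on the photons in its window. Two windows whose indices differ by $n$ are at least $n$ time units apart. The covariance of their statistics is therefore at most $\Corr(n)\,\E Z_j^2$. As $\Corr$ is nonincreasing, $\sum_{n\ge1}\Corr(n)\le A$. For $k=\lceil2\ell_T\rceil$ we have $(k+1)!=T^{2+o(1)}$, so the second bias term in Lemma~\ref{lem:moments} is $T^{-2+o(1)}$. Hence
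\begin{equation}
\label{eq:mse}
\E(\bar Z_j-\bar c_j)^2\le C\bigl(h^{2\beta}+B_k^2/(Th^\delta)\bigr).
\end{equation}

Consider the space of polynomials of degree at most $b-1$ in each variable. On it, the map $P\mapsto\E P(\cdot+\zeta)$ is the identity plus a map that lowers total degree, so it is invertible. Evaluation on the grid $[b]^{m-1}$ is invertible too. After translation and scaling by $h$,~\eqref{eq:reconstruct} is therefore one fixed invertible linear system. Its solution is bounded on the cube by $C$ times the largest of its $b^{m-1}$ inputs.

The Taylor polynomial of $c$ of total degree $b-1$ lies in this space and is within $Ch^\beta$ of $c$ on the cube. All points $h(j+\zeta)$ in~\eqref{eq:reconstruct} lie in the cube. It follows that $|\hat c(\tau)-c(\tau)|\le Ch^\beta+C\max_j|\bar Z_j-\bar c_j|$, where the maximum is over those $b^{m-1}$ indices. Combining this with~\eqref{eq:mse} and the choice of $h$ proves the risk bound.

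Now suppose only that $\rho_j\le j!M^j$. Put $n=\lceil\log T\rceil$ and $k=\lceil8(1+mLM)n\rceil$. For $N>k$ we have $\binom Nn/\binom kn\ge(N/k)^n\ge(N/k)^s$, so~\eqref{eq:Hbound} can be replaced by
\[
|H(N)-1|\le CB_kk^s\binom Nn\Big/\binom kn .
\]
Using the bound on $\rho_{m+n}$ and $\binom kn\ge(k/n)^n$, the second bias term becomes at most $CB_kk^s(m+n)^m8^{-n}=O(T^{-2})$. All other estimates involve correlation functions of bounded order and change only by constants.
\end{proof}

\section{Proof of the lower bound}
\label{app:lower}

Changing the unit of time rescales $M$, $R$ and the risk by constants. We may therefore assume that $D\ge1$, $L\ge1$ and $A\ge3$. Put $\lambda=M/2$, and let $\pi_0$ be the law of a Poisson process of rate $\lambda$ on $[0,1]$.

\subsection{Reduction to one block}

Let $\cS$ consist of those points of a unit-rate Poisson process on $\R$ that have no other point within distance $1$. This is a Mat\'ern hard-core process, with intensity $\mu=\exp(-2)$. The \emph{blocks} $[y,y+1]$, $y\in\cS$, are disjoint. Given a law $\pi$ of finite subsets of $[0,1]$, form $\Xi_\pi$ by placing independent samples of $\pi$ in the blocks and an independent Poisson process of rate $\lambda$ outside them.

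The process $\Xi_\pi$ is stationary. Its restrictions to $(-\infty,0]$ and $[t,\infty)$ are independent for $t>3$, so condition (2) of Assumption~\ref{ass:class} holds. Given $\cS$, its correlation functions factor over the blocks and their complement. Hence condition (1) holds whenever it holds for $\pi$.

Condition on $\cS$, the seed and all detections before a given block, and identify that block with $[0,1]$. Gates are taken to be closed outside $[0,T]$. Each detector fires at most once in the block. The \emph{block record} is therefore a list $o=((t_1,a_1),\dots,(t_n,a_n))$ with $n\le r$, and the gates in the block are deterministic causal functions of $o$. We call these functions a \emph{block rule}. Write
\[
g(t)=\sum_aG_a(t),\qquad x=\int_0^1g(t)\,dt\in[0,1],\qquad \Gamma=\prod_{i=1}^nG_{a_i}(t_i),
\]
all of which depend on $o$. We call $x$ the exposure. A photon configuration $\xi$ containing $t_1,\dots,t_n$ produces the record $o$ with probability
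\begin{equation}
\label{eq:recordprob}
\Gamma\prod_{z\in\xi\setminus\{t_1,\dots,t_n\}}(1-g(z)).
\end{equation}
Let $p_\pi(o)$ be the resulting density of the record when $\xi$ has law $\pi$. It is linear in $\pi$, and we extend it to signed measures. For $\pi_0$ it equals $p_0=\Gamma\lambda^n\exp(-\lambda x)$. We write $\E_0$ for expectation under $p_0$.

\begin{lemma}
\label{lem:assouad}
For $\sigma\in\{\pm1\}^J$, let $\pi_\sigma=\pi_*+\sum_j\sigma_j\nu_j$ be probability laws such that $\Xi_{\pi_\sigma}$ has target function $c_\sigma=c_*+\sum_j\sigma_jv_j$, where the $v_j$ have disjoint supports. Fix a gating rule. Suppose that there are $\gamma>0$ and $\cI<\infty$ such that every block rule it induces satisfies
\[
p_{\pi_\sigma}\ge\gamma p_0\quad\text{for all }\sigma,\qquad \sum_{j=1}^J\E_0\bigl(p_{\nu_j}/p_0\bigr)^2\le\cI .
\]
If $(T+2)\cI\le\gamma J/8$, then every estimator satisfies $\max_\sigma\E_\sigma\|\hat c-c_\sigma\|_2^2\ge\frac J4\min_j\|v_j\|_2^2$.
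\end{lemma}

\begin{proof}
Reveal $\cS$ to the estimator, and let $P_\sigma$ be the joint law of $\cS$ and the data. Let $\sigma^j$ be $\sigma$ with its $j$th sign reversed. Apply the chain rule for Kullback--Leibler divergence to the successive blocks and gaps. The gaps contribute zero. A block contributes at most its conditional $\chi^2$ divergence,
\[
\int\frac{(2p_{\nu_j})^2}{p_{\pi_{\sigma^j}}}\le\frac4\gamma\,\E_0(p_{\nu_j}/p_0)^2,
\]
averaged over the past under $P_\sigma$. This averaging law is the same for every $j$, and at most $T+2$ blocks meet $[0,T]$. Hence
\[
\frac1J\sum_jD_{\rm KL}(P_\sigma\|P_{\sigma^j})\le\frac{4(T+2)\cI}{\gamma J}\le\frac12 .
\]
By Pinsker's and Jensen's inequalities, the total variation distance between $P_\sigma$ and $P_{\sigma^j}$ is at most $1/2$ on average over $j$. For uniformly random $\sigma$, any estimator of the signs therefore makes at least $J/4$ errors in expectation. Estimate $\sigma_j$ by the sign of $\langle\hat c-c_*,v_j\rangle$. Each error contributes at least $\|v_j\|_2^2$ to the loss on the support of $v_j$.
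\end{proof}

\subsection{The perturbations}

Let $h,\varepsilon>0$ be small and put $\kappa=\varepsilon h^\beta$. If $m\ge2$, fix a nonzero $\varphi\in C_c^\infty((0,1)^{m-1})$ with $|\varphi|\le1$ and $\int\varphi=0$. Choose $J\asymp h^{-(m-1)}$ disjoint cubes of side $h$ in $(0,1/(2m))^{m-1}$, with lower corners $\tau^j$, and set
\begin{equation}
\label{eq:bumps}
\varphi_j(\tau)=\kappa\,\varphi\bigl((\tau-\tau^j)/h\bigr).
\end{equation}
Every signed sum $\sum_j\sigma_j\varphi_j$ has H\"older norm of order $\beta$ at most $C\varepsilon$. If $m=1$, take $J=1$ and $\varphi_1=\kappa$. On the simplex $0\le z_1<\dots<z_m\le1$ define
\[
q_j(z)=\Ind{z_1\le1/2}\,\varphi_j(z_2-z_1,\dots,z_m-z_{m-1}),
\]
and set $q_j=0$ elsewhere. Then $\sum_j|q_j|\le\kappa$.

Let $k\ge2$, and let $\Psi(x)=\sum_N\psi_N(1-x)^N$ be a polynomial such that
\begin{equation}
\label{eq:Psi}
\deg\Psi\le Ck,\qquad\Psi(0)=1,\qquad|\Psi|\le1\ \text{ on }[0,1].
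\end{equation}
Define signed measures $\nu_j$ on configurations by
\begin{equation}
\label{eq:nu}
\int\Theta\,d\nu_j=\sum_N\psi_N\sum_{E\subseteq[m]}(-1)^{m-|E|}\int\!\!\int_{[0,1]^N}q_j(z)\,\Theta\bigl(\{z_l\}_{l\in E}\cup\{y_1,\dots,y_N\}\bigr)\,dy\,dz
\end{equation}
for bounded measurable $\Theta$, and put $\pi_\sigma=\pi_0+\sum_j\sigma_j\nu_j$. The points $z_l$ carry the correlation to be estimated. The points $y_i$ conceal it unless the exposure is small.

\paragraph{Positivity}
By~\eqref{eq:Psi}, the growth bound quoted in Appendix~A and Cauchy's estimate on the circle $|1-x|=1$, we have $|\psi_N|\le7^{\deg\Psi}$. The term $(N,E)$ of~\eqref{eq:nu} lives on configurations of $n=N+|E|$ points. Its density on ordered $n$-tuples, in absolute value and summed over $j$, is at most $n!\,|\psi_N|\,\kappa$. The corresponding density of $\pi_0$ is $\lambda^n\exp(-\lambda)$. Since $n\le\deg\Psi+m$,
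\begin{equation}
\label{eq:density}
\sum_j|d\nu_j/d\pi_0|\le\kappa\,k^{Ck}.
\end{equation}
If $\Psi\equiv1$, the right side can be replaced by $C\kappa$. We will choose parameters for which it is at most $1/2$.

\paragraph{Correlation functions}
For every bounded function $g$,~\eqref{eq:nu} gives
\begin{equation}
\label{eq:pgfl}
\int\prod_{z\in\xi}(1-g(z))\,\nu_j(d\xi)=(-1)^m\,\Psi\Bigl(\int_0^1g\Bigr)\int q_j(z)\prod_{l=1}^mg(z_l)\,dz .
\end{equation}
The part of the left side that is homogeneous of degree $n$ in $g$ is $(-1)^n$ times the integral, over ordered $n$-tuples, of $g^{\otimes n}$ against the $n$th correlation function of $\nu_j$. Thus $\nu_j$ has total mass zero, its correlation functions of order below $m$ vanish, and that of order $m$ equals $q_j$ on ordered tuples.

When the bound in~\eqref{eq:density} is at most $1/2$, it follows that $\pi_\sigma$ is a probability law with density between $1/2$ and $3/2$ relative to $\pi_0$. So $p_{\pi_\sigma}\ge p_0/2$, and the $n$th correlation function of $\pi_\sigma$ is at most $\frac32\lambda^n\le M^n$. Given $\cS$, the $m$th correlation function of $\Xi_{\pi_\sigma}$ differs from $\lambda^m$ only if all its arguments lie in one block. Averaging over $\cS$ gives
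\begin{equation}
\label{eq:csigma}
c_\sigma=\lambda^m+\frac\mu2\sum_j\sigma_j\varphi_j .
\end{equation}
Hence $\Xi_{\pi_\sigma}\in\cP$ if $\varepsilon$ is small enough.

\subsection{The likelihood under an arbitrary block rule}

Fix a record $o$ with $n$ detections. For $F\subseteq[n]$ with $d=|F|\le m$, define
\[
Q_{j,F}=\sum_{E\subseteq[m],\ |E|=d}\ \int q_j(z)\prod_{l\notin E}g(z_l)\,dz_l,
\]
where the coordinates $(z_l)_{l\in E}$ are set equal to $(t_i)_{i\in F}$ in increasing order. Then
\begin{equation}
\label{eq:pnu}
p_{\nu_j}(o)=(-1)^{m+n}\,\Gamma\sum_{F\subseteq[n],\ |F|\le m}Q_{j,F}\,\Psi^{(n-|F|)}(x).
\end{equation}
To see this, integrate~\eqref{eq:recordprob} against~\eqref{eq:nu}, and let $F$ index the detections caused by points $z_l$. Each of the other $m-d$ points $z_l$ is either present and missed, or absent with a minus sign. It contributes $(1-g(z_l))-1=-g(z_l)$. The remaining $e=n-d$ detections are caused by points $y_i$. Together these points contribute
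\[
\sum_N\psi_N\,N(N-1)\cdots(N-e+1)(1-x)^{N-e}=(-1)^e\Psi^{(e)}(x).
\]

On the support of $q_j$, fixing one coordinate confines each of the others to an interval of length at most $mh$. Together with $\sum_j|q_j|\le\kappa$ and $0\le g\le1$, this gives
\[
\sum_j|Q_{j,F}|\le C\kappa x^{m-d},\qquad
\max_j|Q_{j,F}|\le\begin{cases}C\kappa h^{m-d},&d\ge1,\\ C\kappa h^{m-1}x,&d=0.\end{cases}
\]
Put $d'=\max(d,1)$ and $p=m+d'-2d$, so that $0\le p\le m+1$ and $d'\le m\wedge r$. Multiplying the two bounds yields
\begin{equation}
\label{eq:Qsum}
\sum_jQ_{j,F}^2\le C\kappa^2h^{m-d'}x^p .
\end{equation}

A gating rule can make $x$ small, but then it rarely obtains detections. Let $\Omega_n$ be the event of exactly $n$ detections in the block. For $n\ge1$ and every nonincreasing $\Phi\ge0$,
\begin{equation}
\label{eq:exposure}
\E_0\bigl[\mathbf 1_{\Omega_n}\Phi(x)\bigr]\le\lambda^n\int_0^1z^{n-1}\Phi(z)\,dz .
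\end{equation}
Indeed, under $p_0$ the detections have predictable intensity $\lambda g(t)$. By the random time-change theorem~\cite[Section~14.6]{DVJ}, the exposures $\int_0^{t_i}g$ accumulated at the detections are the initial points of a Poisson process of rate $\lambda$. The $n$th point of that process has density at most $\lambda^nz^{n-1}$, and on $\Omega_n$ it is at most $x\le1$.

\subsection{Choice of the polynomial}

\begin{lemma}
\label{lem:poly}
Let $V=B_k^2$ if $r\ne2m$, and $V=\log k$ if $r=2m$. There is a polynomial satisfying~\eqref{eq:Psi} such that, for every block rule, every $n\le r$ and every $0\le d\le m\wedge n$,
\begin{equation}
\label{eq:polybound}
\E_0\bigl[\mathbf 1_{\Omega_n}\,x^p\,\Psi^{(n-d)}(x)^2\bigr]\le CV^{-1}k^{2((m\wedge r)-d')}.
\end{equation}
\end{lemma}

\begin{proof}
If $r>2m$, take $\Psi\equiv1$. Otherwise let $F_k$ be the Fej\'er polynomial of degree $k-1$, defined by
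\[
F_k(\sin^2\vartheta)=\frac{\sin^2k\vartheta}{k^2\sin^2\vartheta}.
\]
It satisfies $F_k(0)=1$ and $0\le F_k(x)\le\min\{1,1/(k^2x)\}$ on $[0,1]$. By Markov's inequality, its $i$th derivative is at most $(2k^2)^i$ in absolute value there. Put $\Phi_k=F_k^{m+2r+1}$. When $\Phi_k$ is differentiated $e\le r$ times, at least $m+r+1$ factors in each term remain undifferentiated. Hence
\begin{equation}
\label{eq:fejer}
|\Phi_k^{(e)}(x)|\le Ck^{2e}(1+k^2x)^{-(m+r+1)},\qquad0\le e\le r,\quad 0\le x\le1.
\end{equation}
Below we take $e=n-d$, for which $2e-p=2n-m-d'$.

\emph{Case $r<2m$.} Take $\Psi=\Phi_k$. Since $p\le m+1$,~\eqref{eq:fejer} gives
\[
x^p\Psi^{(e)}(x)^2\le Ck^{4e-2p}(1+k^2x)^{-(r+1)}.
\]
By~\eqref{eq:exposure}, or directly if $n=0$, the left side of~\eqref{eq:polybound} is at most
\[
Ck^{4e-2p-2n}=Ck^{2(n-m-d')}\le Ck^{2(r-m-d')}.
\]
This is the required bound, because $B_k=k^{m+(m\wedge r)-r}$.

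\emph{Case $r=2m$.} Let $I=\lfloor\log_2k\rfloor$ and $\Psi=I^{-1}\sum_{i=1}^I\Phi_{2^i}$. Put $y=x+k^{-2}\in[k^{-2},2]$. Summing~\eqref{eq:fejer} over the dyadic scales gives
\[
|\Psi^{(e)}(x)|\le CI^{-1}y^{-\max(e,1/2)}.
\]
For $e=0$ we first multiplied the $i$th term by $2^i\ge1$, so that the sum is again dominated by geometric series on both sides of $4^i=1/y$.

We claim that $p-\max(2e,1)\ge-n-(m-d')$. If $e\ge1$, the left side is $m+d'-2n$, and the claim follows from $n\le2m$. If $e=0$ and $n\ge1$, the left side is at least $-1$. If $n=0$, it equals $m$. Therefore
\[
x^p\Psi^{(e)}(x)^2\le CI^{-2}k^{2(m-d')}y^{-n}.
\]
By~\eqref{eq:exposure}, or directly if $n=0$, we have $\E_0[\mathbf 1_{\Omega_n}y^{-n}]\le C\log k$. This proves~\eqref{eq:polybound}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Proposition~\ref{prop:upper}. For the lower bound, take
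\[
h=(V_T/T)^{1/(2\beta+\delta)},\qquad k=\lfloor\varepsilon_1\ell_T\rfloor,
\]
and let $\Psi$ be as in Lemma~\ref{lem:poly}. For $\varepsilon\le1$, the amplitude $\kappa$ is at most a fixed negative power of $T$, whereas $k^{Ck}\le T^{C\varepsilon_1}$. Fix $\varepsilon_1>0$ so small that the bound in~\eqref{eq:density} is at most $1/2$ for large $T$. Then $V\asymp V_T$, and $k^2h\le1$ for large $T$.

We have $p_0\ge\Gamma/C$. Combining~\eqref{eq:pnu},~\eqref{eq:Qsum} and~\eqref{eq:polybound} gives, for every block rule,
\[
\sum_j\E_0(p_{\nu_j}/p_0)^2\le\frac{C\kappa^2}{V_T}\max_{1\le d'\le m\wedge r}h^{m-d'}k^{2((m\wedge r)-d')}\le\frac{C\kappa^2}{V_T}h^{(m-r)_+}=:\cI .
\]
Since $J\asymp h^{-(m-1)}$, we obtain $(T+2)\cI/J\le C\varepsilon^2Th^{2\beta+\delta}/V_T=C\varepsilon^2$. For a small fixed $\varepsilon$, Lemma~\ref{lem:assouad} applies with $\gamma=1/2$. By~\eqref{eq:csigma}, the risk is $\gtrsim J\kappa^2h^{m-1}\asymp h^{2\beta}$.
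\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ideal}]
An ideal detector can simulate any gating rule, so its upper bound follows from Theorem~\ref{thm:main} with $r=2m+1$. For its lower bound, the proof of Lemma~\ref{lem:assouad} applies unchanged when the block record is the entire configuration. Take $\Psi\equiv1$. Then~\eqref{eq:density} allows $\cI=C\kappa^2$, and $h=T^{-1/(2\beta+m-1)}$ gives risk $\gtrsim h^{2\beta}$. The three comparisons now follow from Theorem~\ref{thm:main}.
\end{proof}

\section{Proofs for a single detector}

We keep the notation of Appendix~\ref{app:lower}, with $m=2$ and $r=1$. The functions $\varphi_j$ are supported in $(0,1/4)$, and $J\asymp1/h$.

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
(1) Choose the unit of time so that also $\Delta>1$. Take nonzero smooth functions $0\le\chi_i\le1$, with $\chi_i$ compactly supported in $((i-1)/3,i/3)$ for $i=1,2,3$. Put $y=\eta\lambda\int\chi_2>0$. Let $\pi_\pm$ be the Cox law on $[0,1]$ with rate $\Lambda=\lambda(1+\sum_iz_i\chi_i)\le M$, where $z\in\{0,1\}^3$ has distribution
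\[
P_\pm(z)=\tfrac18\Bigl(1\pm(-1)^{z_1+z_2+z_3}\exp\bigl(-y(1-z_2)\bigr)\Bigr).
\]
Under either sign, the pairs $(z_1,z_2)$ and $(z_2,z_3)$ are uniform, while $\E_\pm z_1z_3=\frac14\pm\frac18(\exp(-y)-1)$. The two streams $\Xi_{\pi_\pm}$ therefore have the same mean flux, and
\[
c_+(\tau)-c_-(\tau)=\frac{\mu\lambda^2}4\bigl(\exp(-y)-1\bigr)\int\chi_1(t)\chi_3(t+\tau)\,dt
\]
is not identically zero on $[0,1]$. Both functions $c_\pm$ are smooth. They satisfy condition (3) if the $\chi_i$ are chosen with small enough amplitude, and then both streams lie in $\cP$.

Within a block the gate is open on at most one interval, with endpoints $u\le v$, and any detection occurs at $v$. Given $z$, a record with $n\in\{0,1\}$ detections has density
\[
(\eta\Lambda(v))^n\exp\Bigl(-\eta\int_u^v\Lambda\Bigr).
\]
If the gate is never open, or $u\ge1/3$, or $v\le2/3$, then the density does not depend on one of $z_1$ and $z_3$. Its sum against $P_+-P_-$ is then zero. Otherwise it depends on $z_2$ only through the factor $\exp(-yz_2)$, and the sum is again zero because
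\[
\sum_{z_2\in\{0,1\}}(-1)^{z_2}\exp\bigl(-y(1-z_2)\bigr)\exp(-yz_2)=0 .
\]
Thus, given $\cS$, the seed and the past, every block and every gap has the same conditional record law under the two streams. The laws of the data coincide.

(2) Use the perturbations~\eqref{eq:nu} with $\Psi\equiv1$. Each $Q_{j,F}$ in~\eqref{eq:pnu} has the form $\int\varphi_j(\tau)\Theta(\tau)\,d\tau$. For $F=\emptyset$ and for a detection at $t$, respectively,
\[
\Theta(\tau)=\int_0^{1/2}g(z)g(z+\tau)\,dz,\qquad
\Theta(\tau)=\Ind{t\le1/2}\,g(t+\tau)+\Ind{0\le t-\tau\le1/2}\,g(t-\tau).
\]
In both cases $\Theta$ has total variation at most $2K_0+2$ on $(0,1/4)$. Since $\int\varphi_j=0$, the quantity $|Q_{j,F}|$ is at most $\kappa h$ times the oscillation of $\Theta$ on the $j$th interval. The intervals are disjoint, so $\sum_j|Q_{j,F}|\le(2K_0+2)\kappa h$. We may therefore take $\cI=C(K_0+1)^2\kappa^2h^2$. Lemma~\ref{lem:assouad} applies with $h=T^{-1/(2\beta+3)}$ and small $\varepsilon$, and gives risk $\gtrsim h^{2\beta}$.
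\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cox}]
The upper bound follows from Theorem~\ref{thm:main}. For the lower bound, let $\hat\varphi_j$ be the even function satisfying
\[
\int_\R\hat\varphi_j(\omega)\cos(\omega\tau)\,d\omega=\varphi_j(|\tau|).
\]
In particular $\int\hat\varphi_j=0$. By Plancherel's theorem, the $\hat\varphi_j$ are orthogonal in $L^2(\R)$ and have squared norm at most $C\kappa^2h$. Since $\beta\ge2$, the function $\sum_j\sigma_j\varphi_j$ and its second derivative are bounded by $C\varepsilon$. Integration by parts gives $|\sum_j\sigma_j\hat\varphi_j(\omega)|\le C\varepsilon/(1+\omega^2)$. Let $f_*$ be the standard Cauchy density. For small $\varepsilon$, it follows that $f_\sigma=f_*+\sum_j\sigma_j\hat\varphi_j$ is a probability density.

Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1/2$ and $\chi>0$ on $[1/8,7/8]$. Let $\pi_\sigma$ be the Cox law on $[0,1]$ with rate
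\[
\Lambda(t)=\lambda\bigl(1+\chi(t)\cos(\omega t+\vartheta)\bigr)\in[M/4,M],
\]
where $\omega$ has density $f_\sigma$ and $\vartheta$ is an independent uniform phase. This law has the form $\pi_*+\sum_j\sigma_j\nu_j$, where now $\nu_j$ is the mixture with signed weight $\hat\varphi_j(\omega)\,d\omega$. The mean rate is $\lambda$, and averaging the covariance of $\Lambda$ over $\cS$ gives
\[
c_\sigma(\tau)=\lambda^2+\frac{\mu\lambda^2}2\Bigl(\exp(-\tau)+\sum_j\sigma_j\varphi_j(\tau)\Bigr)\int\chi(t)\chi(t+\tau)\,dt .
\]
The last integral is smooth in $\tau$ and bounded below on $[0,1/4]$. If $\chi$ has small enough amplitude, then $\Xi_{\pi_\sigma}\in\cP$. The functions $v_j$ of Lemma~\ref{lem:assouad} satisfy $\|v_j\|_2^2\gtrsim\kappa^2h$.

Given $\omega$ and $\vartheta$, a block record with $n\in\{0,1\}$ detections has likelihood ratio
\[
\mathcal L=\bigl(1+\chi(t_1)\cos(\omega t_1+\vartheta)\bigr)^n\exp\Bigl(-\lambda\int_0^1g(t)\chi(t)\cos(\omega t+\vartheta)\,dt\Bigr)
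\]
relative to $p_0$. It is at least $\gamma:=\frac12\exp(-\lambda)$. Put $\Theta(\omega)=\E_\vartheta\mathcal L-1$. The first factor of $\mathcal L$ has mean $1$ over $\vartheta$, and the exponent in the second is bounded. Hence
\[
|\Theta(\omega)|\le C\Bigl|\int_0^1g(t)\chi(t)\exp(\mathrm i\omega t)\,dt\Bigr|,
\]
and Plancherel's theorem gives $\int\Theta^2\le C$. Since $\int\hat\varphi_j=0$, we have $p_{\nu_j}/p_0=\int\hat\varphi_j\Theta$. By Bessel's inequality, $\sum_j(p_{\nu_j}/p_0)^2\le C\kappa^2h$ for every record and every block rule. Lemma~\ref{lem:assouad} applies with $\cI=C\kappa^2h$, $h=T^{-1/(2\beta+2)}$ and small $\varepsilon$, and gives risk $\gtrsim h^{2\beta}$.
\end{proof}

\end{document}
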